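\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\rats}{\mathbb{Q}}
\newcommand{\safe}{\mathbb{S}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{An Unconditional Curse of Dimensionality\\ for Safety Games on Contracting Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrepancy functions turn finitely many simulations into a safety proof, but the simulations start from a grid, which has about $\epsilon^{-n}$ points at accuracy $\epsilon$ in dimension $n$. We prove that this cost is unavoidable when a controller has to answer a nondeterministic input. For every $n\ge 14$ we construct a fixed system of $n$ decoupled, stable, scalar linear equations, with seven control inputs and one nondeterministic input, and a fixed nonconvex semialgebraic safe set. The task is to compute, to accuracy $\epsilon$, how close to the safe set the controller can stay forever from a given state. For all small $\epsilon$, every deterministic random access machine needs more than $\epsilon^{-(n-13)}$ steps in the worst case. The bound involves no oracle and no complexity conjecture. Up to logarithmic factors, simulation with an input-to-state discrepancy function solves the same task in $\epsilon^{-(n+9)}$ steps for sampled inputs, and in $\epsilon^{-n-O(n^{2/3})}$ steps for measurable inputs. For the time bound $T=1$ we prove an unconditional lower bound $\epsilon^{-c}$, with some $c>0$, for a fixed quadratic system of dimension $27$.
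\end{abstract}

\section{Introduction}
\label{sec:intro}

Simulation-based verification proves safety of a differential equation from finitely many numerical solutions~\cite{DM07,DMV13,HM14}. It covers a set of states with small balls, simulates from each center, and uses a {\em discrepancy function\/} to bound how far the other trajectories can stray. Fan and Mitra~\cite{FM15} showed how to compute such a function from the symmetric part of the Jacobian. They also extended the computation to systems with inputs, in order to treat nondeterministic inputs and to analyze a large system through its small components. A good discrepancy function can remove the growth of the error with time, but it does not remove the cover. At accuracy $\epsilon$, a cover of an $n$-dimensional set has about $\epsilon^{-n}$ elements. The same kind of count limits symbolic abstractions~\cite{PGT08,PT09} and grid-based Hamilton--Jacobi solvers~\cite{MBT05}.

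Does this cost belong to the methods or to the problem? The lower bounds of this form that we know of hide the model behind an oracle~\cite{CT89} or give the algorithm only samples~\cite{LTSM26}. They do not apply to a tool that reads the equations. Completeness results such as~\cite{HK99,Blanc26} concern all algorithms, but do not determine the exponent. This leaves room for the hope that a system with an excellent discrepancy function and a complete decomposition can be analyzed much faster than its grid can be listed.

This paper settles the question for deterministic algorithms for safety games, in which a controller answers a nondeterministic input. The hard systems have the form
\begin{equation}\label{eq:diag}
\dot x=-\Lambda x+Bu+Ew ,
\end{equation}
where $\Lambda$ is diagonal with positive integer diagonal entries. Each component is one-dimensional, and $e^{-t}\|x-x'\|$ is a global discrepancy function. For each $n\ge14$ we fix one such system and one semialgebraic safe set, so that only the initial state and the accuracy vary. We show that approximating the infinite-horizon safety value at a single state takes more than $\epsilon^{-(n-13)}$ steps in the worst case, even for an algorithm designed for this one system (Theorem~\ref{thm:main}). For sampled inputs, the grid algorithm has exponent $n+9$ in the same machine model. Thus the optimal exponent is $n$ up to an absolute additive constant.

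The proof makes the game carry out a long computation and then diagonalizes. The difficulty is to lose no constant factor in the exponent. We need a game with about $t$ positions that simulates $t$ steps of a random access machine. Each state variable must then store almost $\log_2(1/\epsilon)$ bits of the position, for an unlimited time, although the controller may cheat by $\epsilon$ at every instant. Finally, all of this must be enforced in continuous time with only a constant number of extra variables.

We give three extensions. An upper bound with exponent $n+O(n^{2/3})$ holds for measurable inputs. The lower bound also applies to checking approximate simulation between two nondeterministic models. And on the time interval $[0,1]$, one fixed quadratic system requires time $\epsilon^{-c}$ for some $c>0$, which limits the order of every deterministic solver on that system.

Our safe sets are nonconvex, and their descriptions grow with $n$. We prove no lower bound for the controller-free problem treated in~\cite{FM15}. Section~\ref{sec:conclusion} explains why the analogous bound without a controller would separate P from PSPACE.

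\section{Background}
\label{sec:background}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm. Semialgebraic sets are defined by polynomials with rational coefficients. The distance from a rational point to a fixed compact semialgebraic set can be computed to $k$ bits in polynomial time, by bisection on a fixed quantifier-free formula. Constants in $O(\cdot)$ may depend on the system under discussion, but not on the accuracy or on time. The exception is the constant in $O(n^{2/3})$, which is absolute. The notation $\tilde O(\cdot)$ also hides powers of $\log(1/\epsilon)$.

An {\em algorithm\/} is a deterministic random access machine (RAM) with unit-cost integer arithmetic, comparisons and indirect addressing. It {\em approximates\/} a function $V$ on a compact set $\Theta$ if, given $k$ and a rational $x_0\in\Theta$, it returns $V(x_0)$ to within $\epsilon=2^{-k}$. The length of its integers is at most linear in $k$ plus the length of $x_0$.

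\begin{definition}
The function $V$ {\em requires time $\epsilon^{-r}$\/} if, for every algorithm that approximates it and every sufficiently large $k$, there is an $x_0$ with $O(k)$ bits on which the algorithm takes more than $2^{rk}$ steps.
\end{definition}

\subsection{Safety Problem with Inputs}

Consider the system
\begin{equation}\label{eq:system}
\dot x=f(x,u,w),\qquad x\in\reals^n .
\end{equation}
The {\em controller\/} chooses $u$ and the {\em environment\/} chooses $w$. The joint input $\nu=(u,w)$ takes values in $[-1,1]^m$, and $\xi(x_0,\nu,t)$ denotes the solution from $x_0$. For a compact {\em safe set\/} $\safe$, put $g(x)=\dist(x,\safe)$. The {\em safety value\/} is
\begin{equation}\label{eq:value}
\inf_{\alpha}\ \sup_{w}\ \sup_{t\ge0}\ g\big(\xi(x_0,(\alpha(w),w),t)\big),
\end{equation}
where $\alpha$ ranges over the strategies of the controller. It is the smallest tolerance that the controller can guarantee. We use both of the customary meanings of a strategy.

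In the {\em sampled game\/} with period $\tau>0$, both inputs are constant on each interval $[j\tau,(j+1)\tau)$, and the controller chooses its value from the earlier moves. We denote the value by $V_\tau(x_0)$. In the {\em continuous game\/} the inputs are measurable and $\alpha$ is nonanticipative~\cite{EK72}: if $w=w'$ almost everywhere on $[0,t]$, then so are $\alpha(w)$ and $\alpha(w')$. We denote this value by $V_0(x_0)$. The next definition treats the two games together.

\begin{definition}\label{def:winlose}
A {\em sampled rule\/} chooses a constant input for $[j\tau,(j+1)\tau)$ from the trajectory on $[0,j\tau]$. A state $x_0$ is {\em winning\/} if some sampled rule for $u$ keeps the trajectory in $\safe$ for every measurable $w$. It is {\em $(\epsilon,T)$-losing\/} if some sampled rule for $w$ makes $g$ exceed $\epsilon$ at a time in $[0,T]$, for every measurable $u$.
\end{definition}

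At a winning state, $V_\tau=V_0=0$. At an $(\epsilon,T)$-losing state both values are at least $\epsilon$, because a sampled rule for $w$ can be played against any strategy $\alpha$, one interval after another.

\subsection{Discrepancy and the Grid Algorithm}

We call~\eqref{eq:system} {\em contracting\/} if $f$ is $C^1$ and its Jacobians satisfy $J_x+J_x^T\preceq-2\mu I$ and $\|J_\nu\|\le M$ everywhere, with $\mu>0$. Let $\Delta$ be the difference of two solutions with inputs $\nu$ and $\nu'$. The mean value argument used in~\cite{FM15} gives $\frac{d}{dt}\|\Delta\|^2\le-2\mu\|\Delta\|^2+2M\|\Delta\|\|\nu-\nu'\|$. This yields the input-to-state discrepancy bound
\begin{equation}\label{eq:isdf}
\|\xi(x,\nu,t)-\xi(x',\nu',t)\|\le e^{-\mu t}\|x-x'\|+M\int_0^te^{-\mu(t-s)}\|\nu(s)-\nu'(s)\|\,ds .
\end{equation}

The algorithm in Figure~\ref{fig:grid} is the familiar construction of a finite abstraction~\cite{PGT08,PT09}. It uses grids of mesh $\delta$ for the inputs and for a large ball of states. By~\eqref{eq:isdf}, $\|\xi(x,\nu,\tau)\|\le e^{-\mu\tau}\|x\|+O(1)$. So the ball can be chosen, independently of $\delta\le 1$, to contain $\Theta$ and all the computed successors.

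\begin{figure}[t]
\begin{algorithmic}[1]
\FOR{every grid triple $(\hat x,\hat u,\hat w)$}
\STATE simulate from $\hat x$ for time $\tau$ with the constant input $(\hat u,\hat w)$
\STATE its {\em successor\/} $\gets$ a grid state within $O(\delta)$ of the endpoint
\STATE its {\em cost\/} $\gets$ a multiple of $\delta$ within $O(\delta)$ of the maximum of $g$ along the solution
\ENDFOR
\FOR{every cost $c$, in decreasing order}
\STATE mark each pair $(\hat x,\hat u)$ that has a triple of cost $c$
\WHILE{some state $\hat x$ has no value and all its pairs are marked}
\STATE $\hat V(\hat x)\gets c$; mark each pair that has a triple with successor $\hat x$
\ENDWHILE
\ENDFOR
\RETURN $\hat V$
\end{algorithmic}
\caption{The grid algorithm.}
\label{fig:grid}
\end{figure}

\begin{theorem}\label{thm:upper}
Suppose that~\eqref{eq:system} is contracting, and that $g$ and the solutions with constant inputs on $[0,\tau]$ can be evaluated to $k$ bits in time polynomial in $k$. Then $V_\tau$ can be approximated on any compact set in time $\tilde O(\epsilon^{-(n+m+1)})$.
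\end{theorem}

\begin{proof}
The successors and costs define a finite game, whose payoff is the largest cost that occurs. After cost $c$ has been processed, the states with a value are exactly those from which the environment can force a cost of at least $c$. Hence $\hat V$ is the value of the finite game.

Suppose that a real play and a grid play start $O(\delta)$ apart and use inputs $O(\delta)$ apart. By~\eqref{eq:isdf}, their distances at the sampling times satisfy $\Delta_{j+1}\le e^{-\mu\tau}\Delta_j+O(\delta)$. So the distances stay $O(\delta)$, and the payoffs differ by $O(\delta)$. A grid strategy becomes a real one by rounding the observed $w$, and a real strategy becomes a grid one by rounding the chosen $u$. Thus the values differ by $O(\delta)$, and we take $\delta$ to be a small multiple of $\epsilon$.

There are $O(\delta^{-(n+m)})$ triples, and each needs $O(1/\delta)$ evaluations along its solution. With bucket sorting, predecessor lists and one counter per state, the second loop handles each triple a bounded number of times.
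\end{proof}

\section{The Lower Bound}
\label{sec:lower}

Fix an integer $d\ge1$. We pass from a hard language to a game on $d+2$ stacks, and from that game to a linear system of dimension $d+12$.

\subsection{A Hard Language}

Fix a binary encoding of RAM programs that allows arbitrary padding. Throughout, $\sigma$ is a binary string and $\ell$ is its length. Let $\lang_d$ consist of the strings $\sigma$ that encode a program which rejects the input $\sigma$ within $2^{d\ell}$ steps, using only integers of at most $\ell^2$ bits. The first lemma is the usual diagonal argument~\cite{CR73}.

\begin{lemma}\label{lem:diag}
Let $\sigma\mapsto x_\sigma$ be a polynomial-time map to rational points of $\Theta$ with $O(\ell)$ bits, and let $\kappa>0$. Suppose that, for all large $\ell$, we have $V(x_\sigma)=0$ when $\sigma\notin\lang_d$, and $V(x_\sigma)\ge4\cdot2^{-\kappa\ell}$ when $\sigma\in\lang_d$. Then $V$ requires time $\epsilon^{-r}$ for every $0<r<d/\kappa$.
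\end{lemma}

\begin{proof}
Fix an algorithm that approximates $V$, let $k$ be large, and put $\ell=\lfloor k/\kappa\rfloor$. Suppose that the algorithm takes at most $2^{rk}$ steps on every $x_\sigma$ with $|\sigma|=\ell$. Let $\Pi_k$ be the program that computes $x_\sigma$, runs the algorithm with $\epsilon=2^{-k}$, and accepts if the result exceeds $2\epsilon$. It decides $\lang_d$ on strings of length $\ell$. It takes $O(2^{rk})+\poly(\ell)\le2^{d\ell}$ steps, and its integers have $O(\ell)\le\ell^2$ bits. Its code has length $O(\log k)$ and can be padded to a string $\sigma$ of length $\ell$. Then $\sigma\in\lang_d$ if and only if $\Pi_k$ rejects $\sigma$, which is a contradiction.
\end{proof}

An alternating Turing machine~\cite{CKS81} is a game between a Prover, who makes the existential choices, and a Refuter, who makes the universal ones. It accepts if the Prover can force an accepting state in finitely many steps. It is classical that time $t$ can be simulated in alternating space $O(\log t)$. We need the leading constant to be exactly one, for a RAM.

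\begin{lemma}\label{lem:alt}
The language $\lang_d$ is accepted by an alternating Turing machine that has a read-only input tape, one binary tape of $d\ell+O(\log\ell)$ cells, and further work tapes of $O(\log\ell)$ cells.
\end{lemma}

The proof is in the appendix. It adapts ideas from the simulation of RAMs by cyclic circuits~\cite{HKO23,Heath23}.

\subsection{Stack Games with Noisy Registers}

A {\em stack game\/} consists of $N$ stacks over an alphabet $\{1,\dots,A\}$ and a finite directed graph of {\em locations}. An edge pushes a given symbol on a stack, pops a given symbol, tests that a stack is empty, or does nothing. A pop is enabled only if its symbol is on top, and a test only if the stack is empty. A {\em play\/} is a walk from the start location along enabled edges. The owner of the current location chooses the next edge.

The start location belongs to the controller. Each location of the environment has exactly two outgoing edges, called $+$ and $-$, which do nothing. By subdividing edges, we also arrange that the underlying undirected graph has no loops or parallel edges.

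\begin{lemma}\label{lem:stack}
For every $\kappa>1+1/d$ there are a stack game with $N=d+2$ stacks, a polynomial-time map from $\sigma$ to initial stack contents, and numbers $H,R=O(\ell)$, such that the following hold for all large $\ell$.
\begin{enumerate}
\item In every play the stacks have height at most $H$, and $(2A+2)^H\le2^{\kappa\ell}$.
\item In any $R$ consecutive moves of a play, every stack passes an emptiness test.
\item If $\sigma\in\lang_d$, the environment can force the play into a location without outgoing edges in $2^{O(\ell)}$ moves. Otherwise the controller can keep the play going forever.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the machine of Lemma~\ref{lem:alt}, with binary choices. Its tapes, including the input, hold $(d+1)\ell+O(\log\ell)$ bits. Write them on one tape with $b$ bits to a cell. An extra track marks the ends of the tapes and the cells under the heads, and the offsets within those cells are kept in the finite control. The alphabet has size $A\le c_02^b$, where $c_0$ does not depend on $b$. Cut this tape into $d$ segments of length
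\[
H=\frac{(d+1)\ell}{bd}+O(\log\ell).
\]
For a sufficiently large fixed $b$, and then all large $\ell$, we have $(2A+2)^H\le2^{\kappa\ell}$.

Keep each segment on its own stack, with its leftmost cell on top. In the segment that contains the head, the cells to the left of the head are kept on stack $d+1$ instead. One step of the tape machine then takes $O(H)$ stack moves, even when the head changes segment. After each step, pour each of the first $d+1$ stacks onto stack $d+2$ and back. Each pouring ends with an emptiness test, which gives the second property with $R=O(H)$.

The environment makes the Prover's choices, and the controller makes all other moves. Acceptance leads to a location without outgoing edges. After rejection the game repeats the pouring forever. A Prover who can force acceptance can do so without repeating a configuration, and there are $2^{O(\ell)}$ configurations.
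\end{proof}

We store a stack in a real number by the standard encoding with gaps~\cite{KCG94,SS95}. Put $Q=2A+2$. The empty stack has code $0$, and pushing the symbol $c$ changes the code $z$ to $(z+2c)/Q$. All codes lie in $[0,1]$. The top symbol is $c$ exactly when the code lies in $I_c=[2c/Q,(2c+1)/Q]$, and the sets $\{0\},I_1,\dots,I_A$ are at least $1/Q$ apart.

Each edge $e$ is therefore described by a box $P_e\subseteq[0,1]^N$ and a rational affine map $F_e$ of $\reals^N$ with positive determinant. For a pop from stack $i$, the box imposes $z_i\in I_c$ and the map is $z_i\mapsto Qz_i-2c$. For a test, the box imposes $z_i=0$ and the map is the identity. For the other edges the box is $[0,1]^N$.

An {\em $\eta$-run\/} is a walk $e_0,e_1,\dots$ from the start location, together with vectors $z^0,z^1,\dots$ in $\reals^N$, such that $z^0$ is the code of the initial contents and
\[
\dist(z^j,P_{e_j})\le\eta,\qquad \|z^{j+1}-F_{e_j}(z^j)\|\le\eta .
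\]
The next lemma shows that small errors do no harm, however long the run is.

\begin{lemma}\label{lem:noise}
If $(R+2)\eta Q^{H+1}<1$, the walk of every $\eta$-run is a play.
\end{lemma}

\begin{proof}
Suppose that $e_0,\dots,e_{j-1}$ is a play, and let $\bar z^0,\dots,\bar z^j$ be its exact codes. Define the weighted error of stack $i$ as $Q^h|z_i-\bar z_i|$, where $h$ is its current height. An exact push or pop preserves this quantity. So one move of the run increases it by at most $\eta Q^H$. It is zero initially. It is at most $\eta$ just before each emptiness test of stack $i$, because then $h=0$, $\bar z_i=0$ and $|z_i|\le\eta$.

Tests recur within $R$ moves, so $|z_i^j-\bar z_i^j|\le(R+1)\eta Q^H$ for every $i$. Each coordinate of $\bar z^j$ is thus within $(R+2)\eta Q^H<1/Q$ of the corresponding side of $P_{e_j}$. Because of the gaps, $e_j$ is enabled.
\end{proof}

\subsection{The System and Its Safe Set}
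\label{sec:construction}

The state consists of registers $z\in\reals^N$, their drivers $v\in\reals^2$, a clock $a\in\reals^2$, its driver $p\in\reals^2$, a program position $y\in\reals^3$, and a scalar $\omega$. The dimension is $n=N+10=d+12$. The equations are
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot z_1&=-2z_1+v_1, &\qquad \dot z_i&=-i\,z_i+v_2\quad(2\le i\le N), &\qquad \dot v&=-v+u^v,\\
\dot a&=-2a+p, & \dot p&=-p+u^p,\\
\dot y&=-y+u^y, & \dot\omega&=-\omega+w .
\end{aligned}
\end{equation}
The control $u=(u^v,u^p,u^y)$ has seven components. For now it ranges over a large fixed cube, which contains all the values used below. The input $w$ ranges over $[-1,1]$.

We take $\tau=\ln2$. The system matrix is diagonalizable over $\rats$: if $\dot z=-\lambda z+v$ and $\dot v=-v+u$ with $\lambda\ne1$, then $z'=z-v/(\lambda-1)$ satisfies
\begin{equation}\label{eq:change}
\dot z'=-\lambda z'-u/(\lambda-1).
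\end{equation}
Under a constant input, each coordinate is therefore a polynomial with rational coefficients in $e^{-t}$, the initial state and the input.

The controller can move $v$ and $p$ freely, but it reaches $z$ and $a$ only through them. So a constraint on the state can dictate how $z$ and $a$ evolve. Two drivers suffice for any number of registers, as the next lemma shows. It is a sampled relative of Brunovsk\'y's assignment of a monodromy matrix by periodic feedback~\cite{Bru69}.

\begin{lemma}\label{lem:registers}
There is a multiple $K\ge8$ of $4$, depending only on $N$, with the following property. Let $F$ be a rational affine map of $\reals^N$ with positive determinant. Then there is a sampled input $u^v$ on $[0,K\tau]$, whose values are rational affine functions of $\zeta\in\reals^N$, such that the solution $(z,v)=(Z(\theta,\zeta),\Upsilon(\theta,\zeta))$ from $(\zeta,0)$ satisfies
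\[
Z(K\tau,\zeta)=F(\zeta),\qquad \Upsilon(K\tau,\zeta)=0,
\]
and the affine map $Z(\theta,\cdot)$ is invertible for every $\theta\in[0,K\tau]$.
\end{lemma}

\begin{proof}
Let $\lambda_i$ be the decay rate of $z_i$, and put $\tilde z_i(\theta)=e^{\lambda_i\theta}z_i(\theta)$. These variables are constant while $v=0$. Write $\tilde z_*=(\tilde z_2,\dots,\tilde z_N)$. Divide time into slots of $N$ samples, with $v=0$ at both ends of each slot. We claim that one slot can perform either of the following maps, for any rational coefficients:
\[
\text{(i)}\quad \tilde z_*\mapsto\tilde z_*+\beta\tilde z_1+\beta',
\qquad\qquad
\text{(ii)}\quad \tilde z_1\mapsto c\,\tilde z_1+\beta^T\tilde z_*+c'\quad(c>0).
\]

For (i), apply~\eqref{eq:change} to the subsystem $(v_2,z_2,\dots,z_N)$. Its sampled form has the distinct eigenvalues $2^{-1},\dots,2^{-N}$ and an input vector without zero entries. By the Vandermonde determinant, $N$ rational input values steer it from zero to any rational state, and in particular to any rational state with $v_2=0$. Superposition gives (i). The variable $\tilde z_1$ stays constant during the slot, so each intermediate map is a shear followed by a translation, and is invertible.

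For (ii), the input values $1,-\frac12,0,\dots,0$ produce a nonnegative pulse of $v_1$ that returns to zero. Scale this pulse by the appropriate affine function of the registers at the start of the slot. Then $\tilde z_1$ passes through convex combinations of its old and new values, with a weight $\chi(\theta)\in[0,1]$ that does not depend on the registers. The intermediate determinant is $1-\chi+\chi c>0$.

Every rational affine map with positive determinant is a product of $O(N^2)$ maps of these two types. Indeed, translations take two maps, and (ii) adjusts the determinant. Gaussian elimination writes a matrix of determinant one as a product of $O(N^2)$ elementary shears. A shear between two coordinates other than the first is a commutator of two shears that involve the first.

Choose $K$ large enough for this number of slots. Apply the factorization to the map $\zeta\mapsto\operatorname{diag}(2^{\lambda_iK})F(\zeta)$, and use the zero input in the remaining samples.
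\end{proof}

Put $L=K\tau$. One move of the stack game will take time $L$. We write $Z_e$ and $\Upsilon_e$ for the functions that Lemma~\ref{lem:registers} gives for $F_e$.

\paragraph{The clock.}
Identify $\reals^2$ with the complex plane. Define $\gamma$ by $\gamma(\theta+\tau)=\mathrm{i}\gamma(\theta)$ and
\[
\gamma(\theta)=\frac{1-3\mathrm{i}}{2}+(2s-s^2)+2\mathrm{i}s^2,\qquad s=2(1-e^{-\theta}),\quad 0\le\theta\le\tau .
\]
The values at $0$ and $\tau$ are consistent. The velocity $\dot\gamma=(2-s)(2-2s+4\mathrm{i}s)$ goes from $4$ to $4\mathrm{i}$, never vanishes, and turns strictly monotonically through a right angle. Hence $\gamma$ is a closed convex curve of period $4\tau$ with Lipschitz velocity, and it is a bi-Lipschitz embedding of $\reals/4\tau\mathbb{Z}$.

Put $\gamma^*=\dot\gamma+2\gamma$. On each sampling interval, $\gamma$ is a combination of $1$, $e^{-\theta}$ and $e^{-2\theta}$. So $(a,p)=(\gamma,\gamma^*)$ solves~\eqref{eq:plant} with the sampled input $u^p=\ddot\gamma+3\dot\gamma+2\gamma$.

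\paragraph{The program position.}
Place the locations at the points $(j,j^2,j^3)$, $j=1,2,\dots$, and draw the edges as straight segments. Any four of these points are affinely independent. So two segments meet only at a common endpoint, and at a positive angle. Let $G$ be the union of the segments. For an edge $e$ from $y'$ to $y''$, put
\[
Y_e(\theta)=y'+\frac{1-e^{-\theta}}{1-2^{-K}}\,(y''-y'),\qquad 0\le\theta\le L .
\]
This solves the equation for $y$ with a constant input.

\paragraph{The choices of the environment.}
Put $\Omega_e(\theta)=[-1+e^{-\theta},1]$ if $e$ is a $+$ edge, $\Omega_e(\theta)=[-1,1-e^{-\theta}]$ if $e$ is a $-$ edge, and $\Omega_e(\theta)=[-1,1]$ otherwise. If $\omega(0)\in[0,1]$, then $\omega(\theta)$ stays in the first interval for every input $w$. If $\omega(0)\in[-1,0]$, it stays in the second.

\paragraph{The safe set.}
In the coordinates $(z,v,a,p,y,\omega)$, define
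\begin{equation}\label{eq:safe}
\safe=\bigcup_e\Big\{\big(Z_e(\theta,\zeta),\Upsilon_e(\theta,\zeta),\gamma(\theta),\gamma^*(\theta),Y_e(\theta),\omega\big)\ :\ \theta\in[0,L],\ \zeta\in P_e,\ \omega\in\Omega_e(\theta)\Big\}.
\end{equation}
On each sampling interval, all the functions here are polynomials in $e^{-\theta}$ and $\zeta$ with rational coefficients. So $\safe$ is compact and, by the Tarski--Seidenberg theorem, semialgebraic. Neither the system nor $\safe$ depends on $\sigma$. The string enters only through the initial state
\[
x_\sigma=\big(z^0,0,\gamma(0),\gamma^*(0),y_{\mathrm{start}},0\big)\in\safe ,
\]
which has $O(\ell)$ bits and is computable in polynomial time.

\subsection{Analysis of the Construction}

We first show that any trajectory that stays near $\safe$ carries out a noisy run of the stack game.

\begin{lemma}\label{lem:track}
There are constants $C$ and $\epsilon_0>0$, independent of $\sigma$ and $J$, with the following property. Suppose that a trajectory from $x_\sigma$, with any admissible measurable inputs, stays within $\epsilon\le\epsilon_0$ of $\safe$ on $[0,2LJ]$. Then there are times $0=t_0<\dots<t_J$ and a walk $e_0,\dots,e_{J-1}$ that forms a $C\epsilon$-run with the vectors $z(t_j)$. Moreover,
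\begin{equation}\label{eq:omega}
\dist\big(\omega(t_j+\tau),\Omega_{e_j}(\tau)\big)\le C\epsilon\qquad(0\le j<J).
\end{equation}
\end{lemma}

\begin{proof}
The trajectory stays in a fixed compact set, so its speed is bounded. The compact polyhedron $G$ is a Lipschitz retract of a neighborhood. Let $\hat y(t)\in G$ be the image of $y(t)$ under a fixed such retraction. The map $G\to\reals/L\mathbb{Z}$ that sends $Y_e(\theta)$ to $\theta$ is well defined and Lipschitz. Let the {\em phase\/} $\theta(t)\in\reals$ be the continuous lift of its value at $\hat y(t)$, with $\theta(0)=0$. At every time, a nearest point of $\safe$ has its $y$-coordinate within $O(\epsilon)$ of $\hat y(t)$. Its parameter in~\eqref{eq:safe} is therefore $\theta(t)+O(\epsilon)$ modulo $L$.

{\em The phase keeps time.\/}
Since $L$ is a multiple of $4\tau$, we have
\[
a=\gamma(\theta(t))+O(\epsilon),\qquad \dot a=p-2a=\dot\gamma(\theta(t))+O(\epsilon).
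\]
The assignment $\gamma(\theta)\mapsto\dot\gamma(\theta)$ is Lipschitz, so it extends to a Lipschitz vector field $\Phi$ on the plane. Then $\dot a=\Phi(a)+O(\epsilon)$. Gronwall's inequality gives $a(t')=\gamma(\theta(t)+t'-t)+O(\epsilon)$ for $0\le t'-t\le2L$. As $\gamma$ is bi-Lipschitz, $\theta(t')-\theta(t)-(t'-t)$ is within $O(\epsilon)$ of $4\tau\mathbb{Z}$. It is continuous in $t'$ and vanishes at $t'=t$. For small $\epsilon_0$ it follows that
\begin{equation}\label{eq:phase}
\theta(t')-\theta(t)=t'-t+O(\epsilon)\qquad(0\le t'-t\le2L).
\end{equation}

{\em The position follows a walk.\/}
Let $t_j$ be the first time at which $\theta=jL$. By~\eqref{eq:phase}, these times exist for $j\le J$, and $t_{j+1}-t_j=L+O(\epsilon)$. Each point $\hat y(t_j)$ is a location. Let $t_j'$ be the last time before $t_{j+1}$ at which $\theta=jL$. By~\eqref{eq:phase}, $t_j'=t_j+O(\epsilon)$, so $\hat y(t'_j)$ is the same location. On $(t_j',t_{j+1})$ the point $\hat y$ lies in the interior of a single edge $e_j$. The phase increases from $jL$ to $(j+1)L$, so this edge is directed from $\hat y(t_j)$ to $\hat y(t_{j+1})$. Using~\eqref{eq:phase} again,
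\begin{equation}\label{eq:pos}
y(t_j+s)=Y_{e_j}(s)+O(\epsilon)\qquad(0\le s\le L).
\end{equation}

{\em The registers follow the walk.\/}
Define $\phi$ on $G\times\reals^N$ by
\[
\phi\big(Y_e(\theta),Z_e(\theta,\zeta)\big)=\Upsilon_e(\theta,\zeta).
\]
This is well defined, because $Z_e(\theta,\cdot)$ is invertible and $\Upsilon_e$ vanishes at both ends of every edge. The function $\phi$ is affine in its second argument and Lipschitz on bounded sets. Every point of $\safe$ satisfies $v=\phi(y,z)$. With~\eqref{eq:pos}, this gives
\[
v(t_j+s)=\phi\big(Y_{e_j}(s),z(t_j+s)\big)+O(\epsilon).
\]
Substitute this into the equations for $z$. Without the error term, the solution from $z(t_j)$ is $Z_{e_j}(s,z(t_j))$. Gronwall's inequality therefore gives
\begin{equation}\label{eq:reg}
z(t_j+s)=Z_{e_j}(s,z(t_j))+O(\epsilon)\qquad(0\le s\le L).
\end{equation}
Taking $s=L$, we get $z(t_{j+1})=F_{e_j}(z(t_j))+O(\epsilon)$.

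Now take $s=\tau$. The point $Y_{e_j}(\tau)$ is at a positive distance from all the other edges. So a nearest point of $\safe$ belongs to the piece of~\eqref{eq:safe} for $e_j$, with parameters $\tau+O(\epsilon)$ and $\zeta\in P_{e_j}$. Its last coordinate gives~\eqref{eq:omega}. Its register coordinates and~\eqref{eq:reg} give $Z_{e_j}(\tau,z(t_j))=Z_{e_j}(\tau,\zeta)+O(\epsilon)$, and hence $z(t_j)=\zeta+O(\epsilon)$.

Every estimate was made on an interval of length at most $2L$, so the constants do not depend on $j$.
\end{proof}

\begin{lemma}\label{lem:reduction}
There are $c>0$ and $T_\ell=2^{O(\ell)}$ such that the following holds for all large $\ell$, with $\epsilon_\ell=c\,2^{-\kappa\ell}/\ell$. If $\sigma\notin\lang_d$, then $x_\sigma$ is winning. If $\sigma\in\lang_d$, then $x_\sigma$ is $(\epsilon_\ell,T_\ell)$-losing.
\end{lemma}

\begin{proof}
Let $\sigma\notin\lang_d$. At each time $jL$ the controller selects an edge. At its own locations it follows the strategy of Lemma~\ref{lem:stack} that keeps the play going. At a location of the environment it selects $+$ if $\omega\ge0$, and $-$ otherwise. It then applies the sampled inputs of Section~\ref{sec:construction} for time $L$. The registers hold the exact codes at all times $jL$, and the selected edges are enabled. So the state stays in $\safe$ forever, for every $w$.

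Let $\sigma\in\lang_d$. Fix a strategy of the environment that reaches a location without outgoing edges in fewer than $J=2^{O(\ell)}$ moves, and put $T_\ell=2LJ$. Since $Q^H\le2^{\kappa\ell}$ and $R=O(\ell)$, we can choose $c$ so that $\epsilon_\ell\le\epsilon_0$ and Lemma~\ref{lem:noise} applies with $\eta=C\epsilon_\ell$.

The rule for $w$ is as follows. At a sampling time $t$, compute the phase from the trajectory so far, and find $j$ with $\theta(t)\in[(j-\frac12)L,(j+\frac12)L)$. The edges $e_0,\dots,e_{j-1}$ are already known, since $e_i$ is the edge that contains $\hat y$ when the phase first equals $(i+\frac12)L$. If they form a play that ends at a location of the environment, set $w=\pm1$ according to the edge that the fixed strategy prescribes. In all other cases set $w=0$.

Suppose that, for some $u$, the trajectory stays within $\epsilon_\ell$ of $\safe$ until $T_\ell$. By Lemmas~\ref{lem:track} and~\ref{lem:noise}, the walk $e_0,\dots,e_{J-1}$ is a play. Suppose that the strategy prescribes $+$ at move $j$. Then $j\ge1$. By~\eqref{eq:phase} and $L\ge8\tau$, the rule selects $w=1$ at all sampling times in $[t_j-3\tau,t_j+\tau]$. So $w=1$ on $[t_j-2\tau,t_j+\tau]$, and
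\[
\omega(t_j+\tau)\ge1-2\cdot2^{-3}=\tfrac34 .
\]
For the $-$ edge, $\Omega_e(\tau)=[-1,\frac12]$. By~\eqref{eq:omega}, $e_j$ must be the $+$ edge. The other sign is symmetric. The play therefore follows the fixed strategy and has $J$ moves, which is impossible.
\end{proof}

The main theorem now follows.

\begin{theorem}\label{thm:main}
For every $n\ge14$ there are a diagonal matrix $\Lambda$ with positive integer diagonal entries, matrices $B\in\rats^{n\times7}$ and $E\in\rats^{n\times1}$, and a compact semialgebraic set $\safe\subset\reals^n$ with the following property. For the system~\eqref{eq:diag}, with $\tau=\ln2$ and initial states in $\safe$, both $V_\tau$ and $V_0$ require time $\epsilon^{-(n-13)}$ on a deterministic RAM. The value $V_\tau$ can be approximated in time $\tilde O(\epsilon^{-(n+9)})$.
\end{theorem}

\begin{proof}
Put $d=n-12$, and choose
\[
1+\frac1d<\kappa<\kappa'<\frac{d}{d-1}.
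\]
Construct~\eqref{eq:plant} and~\eqref{eq:safe} with this $\kappa$. The change of coordinates~\eqref{eq:change} and a rescaling of $u$ put the system in the form~\eqref{eq:diag}, with inputs in $[-1,1]^8$. Distances change by at most a constant factor.

By Lemma~\ref{lem:reduction}, for large $\ell$, both values at $x_\sigma$ vanish if $\sigma\notin\lang_d$ and are at least $4\cdot2^{-\kappa'\ell}$ otherwise. Since $d-1<d/\kappa'$, Lemma~\ref{lem:diag} gives the lower bound with $r=d-1=n-13$. The system is contracting with $\mu=1$, and Theorem~\ref{thm:upper} with $m=8$ gives the upper bound.
\end{proof}

The proof uses only a yes-or-no answer. Take the unsafe set $\{x:g(x)>2\epsilon\}$. On the hard instances, either the controller avoids it with margin $2\epsilon$, or the environment can drive the state $2\epsilon$ deep into it. So the bound also holds for procedures that only have to separate robustly safe instances from robustly unsafe ones.

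\section{Extensions}
\label{sec:extensions}

\subsection{An Upper Bound for Measurable Inputs}

The leading coefficient of the exponent is also exact for the continuous game. Rounding the state after every short time step would require too fine a grid, so we round only occasionally.

\begin{theorem}\label{thm:continuous}
Consider a system~\eqref{eq:diag} with rational data, $m$ input components and a compact semialgebraic safe set. For every integer $r\ge2$, the value $V_0$ can be approximated on any compact set in time $\tilde O(\epsilon^{-(n+n/r+mr^2+1)})$. For the systems of Theorem~\ref{thm:main}, the choice $r=\lceil n^{1/3}\rceil$ gives the exponent $n+O(n^{2/3})$.
\end{theorem}

\begin{proof}
Let $h$ be a small multiple of $\epsilon$. Say that $\nu'$ {\em imitates\/} $\nu$ if each component of $\int_0^t(\nu-\nu')$ stays in $[-2h,2h]$. Integration by parts in the solution formula shows that the two trajectories then stay $O(h)$ apart. Every signal has an imitation with values $\pm1$ that is sampled with period $h$ and depends only on the past: on each interval, use the sign of the accumulated difference.

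Consider the sampled game with period $h$ and moves $\pm1$. A strategy for it can be used in the continuous game by feeding it the imitation of $w$. Conversely, a nonanticipative strategy $\alpha$ can be used in the sampled game by playing the imitation of $\alpha(w)$. So the values of the two games differ by $O(h)$.

Group the moves into rounds of $\lceil h^{1/r-1}\rceil$ moves, each of duration $\rho=\Theta(h^{1/r})$. If a round starts at $x$, the state after $i$ moves is
\[
e^{-\Lambda ih}\Big(x+\sum_{j<i}e^{\Lambda jh}B_h\nu_j\Big),\qquad B_h=\int_0^he^{\Lambda s}\,ds\;[B\ E]=O(h).
\]
Expand $e^{\Lambda jh}$ to order $r-1$. Up to an error $O(\rho^{r+1})=O(h\rho)$, the state is determined by $x$, $i$ and the moments $\sum_{j<i}j^q\nu_j$ for $0\le q<r$. These moments consist of $mr$ integers of absolute value at most $h^{-r}$.

We use these data as the position of a finite game, and round $x$ to a grid of mesh $h\rho$ at the end of each round. A round adds an error $O(h\rho)$ and multiplies the old error by at most $e^{-\rho}$. So the total error stays $O(h)$. The cost of a move is $g$ at the approximate state, rounded to a multiple of $h$. There are $O((h\rho)^{-n}h^{-mr^2-1})$ reachable positions, each with $2^m$ joint moves. We generate them by a graph search and solve the game by the second loop of Figure~\ref{fig:grid}.
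\end{proof}

\subsection{Comparing Two Nondeterministic Models}

The same quantifiers arise in verification when one model is checked against another. The {\em simulation distance\/} from a first model to a second, in the spirit of~\cite{GP07}, is
\[
\inf_\alpha\ \sup_w\ \sup_{t\ge0}\ \|o_1(t)-o_2(t)\| .
\]
Here $o_1$ and $o_2$ are the outputs, $w$ is the input of the first model, and the nonanticipative map $\alpha$ supplies the input of the second. It is the least discrepancy with which the second model can reproduce the behaviors of the first.

\begin{corollary}
For every $n\ge14$ there are two fixed contracting linear models, of dimensions $1$ and $n$, with Lipschitz semialgebraic output maps, whose simulation distance requires time $\epsilon^{-(n-13)}$ as a function of the initial state of the second model.
\end{corollary}

\begin{proof}
The first model is $\dot\omega=-\omega+w$ with $\omega(0)=0$ and output $(\omega,0)$. The second is the system of Theorem~\ref{thm:main}, with all eight inputs supplied by $\alpha$. Its output is $(x_n,g(x))$, where $x_n$ is its own copy of $\omega$.

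If $x_\sigma$ is winning, then copying $w$ and following the winning rule gives distance zero. Conversely, use the $u$-part of any $\alpha$ in the safety game. The state of that game differs from the state $x$ of the second model only in the last coordinate. Its distance from $\safe$ is thus at most $g(x)+|\omega-x_n|\le2\|o_1-o_2\|$. So the simulation distance is at least $V_0(x_\sigma)/2$, and Lemma~\ref{lem:diag} applies as before.
\end{proof}

\subsection{Bounded Time}

Let $V_0^1$ be the value of the continuous game when $t$ in~\eqref{eq:value} is restricted to $[0,1]$. With bounded inputs, a motion of small amplitude can be very fast. This lets us compress the whole construction into unit time.

\begin{theorem}\label{thm:bounded}
There are a system~\eqref{eq:system} of dimension $27$, whose right-hand side is a polynomial of degree two with rational coefficients, a compact semialgebraic safe set, and a constant $c>0$, such that $V_0^1$ requires time $\epsilon^{-c}$ on a deterministic RAM. Approximating $V_0^1$ to within $2^{-k}$, with $k$ given in unary, is EXPTIME-hard.
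\end{theorem}

\begin{proof}
Take the construction of Section~\ref{sec:lower} with $d=1$ and $\kappa=3$, in the form~\eqref{eq:diag}. It has dimension $13$. The new state is $(X,Y,h)\in\reals^{13}\times\reals^{13}\times\reals$, and
\[
\dot X=Y+h(Bu+Ew),\qquad \dot Y=Mu',\qquad \dot h=0 .
\]
The controller chooses $u$ and $u'\in[-1,1]^{13}$, and $M$ is a large integer. The safe set is
\[
\safe'=\{(h^2x,-h\Lambda x,h):x\in\safe,\ 0\le h\le1\}.
\]
Start at $(h^2x_\sigma,-h\Lambda x_\sigma,h)$, where $h=2^{-O(\ell)}$ is a power of two with $h\le1/T_\ell$. Put $x(s)=X(hs)/h^2$ and $y(s)=Y(hs)/h$ for $0\le s\le1/h$. Then
\[
\frac{dx}{ds}=y+Bu+Ew,\qquad \frac{dy}{ds}=Mu' .
\]

If $\sigma\notin\lang_1$, the controller chooses $u$ by the winning rule in the time $s$, and sets $Mu'=-\Lambda\,dx/ds$. This strategy is nonanticipative, and it is admissible for large $M$. It keeps $y=-\Lambda x$ and $x\in\safe$, so the value is zero.

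Let $\sigma\in\lang_1$, and let $\bar x(s)$ be the solution of~\eqref{eq:diag} from $x_\sigma$ with the same inputs $u$ and $w$. The environment applies the rule of Lemma~\ref{lem:reduction} to $\bar x$, which depends only on past inputs. Suppose that the state stays within $\epsilon\le1$ of $\safe'$ on $[0,1]$. Comparing it with a nearest point of $\safe'$ gives
\[
\dist(x,\safe)=O(\epsilon/h^2),\qquad \|y+\Lambda x\|=O(\epsilon/h^2).
\]
So $x$ solves~\eqref{eq:diag} up to an additive input of size $O(\epsilon/h^2)$. By~\eqref{eq:isdf}, $\|x-\bar x\|=O(\epsilon/h^2)$ throughout. But $\dist(\bar x,\safe)$ exceeds $\epsilon_\ell$ at some $s\le T_\ell\le 1/h$. Hence the value is at least a constant times $h^2\epsilon_\ell=2^{-O(\ell)}$, and Lemma~\ref{lem:diag} gives the first claim.

For the second claim it remains to see that $\lang_1$ is EXPTIME-hard. Given a Turing machine that runs in exponential time and a word, write a RAM program that ignores its own input and rejects exactly when the machine accepts the word. Padding its code to a suitable polynomial length gives the reduction.
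\end{proof}

In particular, no deterministic method approximates this one value function with error $O(W^{-q})$ after $W$ operations if $q>1/c$, whatever representation of sets or functions it uses.

\section{Related Work}
\label{sec:related}

Discrepancy functions were introduced in~\cite{DMV13}, and their input-to-state form in~\cite{HM14}. The computation from the Jacobian in~\cite{FM15} is related to contraction analysis~\cite{LS98}. Finite abstractions of incrementally stable systems, including games against disturbances, are developed in~\cite{PGT08,PT09}. Theorem~\ref{thm:upper} only counts the operations of that approach. Our contribution is the matching lower bound.

Chow and Tsitsiklis~\cite{CT89} proved tight bounds, exponential in the dimension, on the number of oracle calls needed for continuous-state stochastic control. Liu, Tabbara, Sibai and Mallada~\cite{LTSM26} proved that recovering a reachable set from independent endpoint samples takes exponentially many samples. Sibai and Mitra~\cite{SM20} count the trajectories needed to cover the behaviors of a system with inputs. These results measure information or the size of a cover. In Theorem~\ref{thm:main} the model is known completely and the output is one number, so the obstacle is computation.

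Asarin and Bouajjani~\cite{AB01} studied computation by perturbed dynamical systems, and Blanc~\cite{Blanc26} proved that reachability is PSPACE-complete for polynomially robust systems. Such results give time lower bounds under a conjecture. Henzinger and Kopke~\cite{HK99} proved that discrete-time safety control of rectangular hybrid automata is EXPTIME-complete. That result is unconditional, but the automaton and its dimension are part of the input. Brihaye et al.~\cite{BDGORW11} fit long computations of hybrid automata into bounded time by shrinking them, and Theorem~\ref{thm:bounded} uses the same principle.

The closest lower bounds in form concern finite games. Adachi, Iwata and Kasai~\cite{AIK84} used alternation and time hierarchies to prove polynomial lower bounds for games with a fixed number of pebbles. Berkholz~\cite{Ber13} obtained such bounds for existential pebble games. Their exponents are a constant fraction of the corresponding upper bounds. We avoid such a loss through Lemma~\ref{lem:alt}. The ideas behind that lemma, namely records that are used only once and the routing of requests through a cyclic circuit, come from Heath, Kolesnikov and Ostrovsky~\cite{HKO23} and Heath~\cite{Heath23}. We include a proof because we need every transition to be computed in place.

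\section{Conclusions and Future Work}
\label{sec:conclusion}

For infinite-horizon safety games with a semialgebraic safe set, the deterministic cost of accuracy $\epsilon$ can be essentially the size of the grid. This happens even when the dynamics are linear, contracting and completely decoupled. Better discrepancy functions and finer decompositions of the dynamics therefore cannot remove the curse of dimensionality on their own. A method that does so for such systems must also use some structure of the specification.

Two of our restrictions reflect open problems of complexity theory. Without a controller, the finite game of Theorem~\ref{thm:upper} is a reachability problem in a graph whose vertices have $O(k)$ bits, so it can be solved in space polynomial in $k$. A lower bound $\epsilon^{-c}$ in that case would imply $\mathrm{P}\ne\mathrm{PSPACE}$. Likewise, our games can be solved in time $2^{O(k)}$, so a lower bound $\epsilon^{-c}$ against bounded-error randomized algorithms would imply $\mathrm{BPP}\ne\mathrm{EXPTIME}$. We have not determined the exponent for convex safe sets, or its dependence on the dimension when the time bound is fixed.

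\appendix
\section{Appendix: Proof of Lemma~\ref{lem:alt}}

A universal RAM decides $\lang_d$ in $2^{d\ell}\poly(\ell)$ steps, with integers of $\poly(\ell)$ bits. The usual alternating simulation stores both a time and a memory address, which takes too many bits. We reorganize the computation so that places with long names are visited only a few times. The name of a place and the number of a visit then share one field of $d\ell+O(\log\ell)$ bits.

\paragraph{Step 1: records that are used once.}
Store the memory of the RAM as a binary trie on the bits of the address, with null pointers for untouched subtrees. Each node of the trie is a {\em record}, which holds two pointers or one memory word. To access a memory cell, read the records on its path and write a fresh copy of that path at the next unused record addresses. The old copies are no longer reachable. So every record is written once and read at most once.

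The total number of records is at most $2^S$, where $S=d\ell+O(\log\ell)$, and we give them addresses in $\{0,1\}^S$. Everything else fits in a scratch area of $\poly(\ell)$ bits. This includes the input, the pointer to the root of the trie, the next unused address, the path being copied and the arithmetic.

\paragraph{Step 2: one head on a tree.}
Take the complete binary tree of depth $S$, and attach a path of length $P=\poly(\ell)$ to each of its nodes. The nodes of the resulting tree have names $a=(\alpha,o)$, with $\alpha\in\{0,1\}^{\le S}$ and $0\le o\le P$. Each node holds a symbol from a fixed finite alphabet. The path attached to the root is the scratch area, and initially contains $\sigma$. The root is marked, and all other nodes are initially blank. The record with address $\alpha$ is stored on the path attached to the leaf $\alpha$.

A finite-state head starts at the root. At each {\em visit\/} to a node, it reads and rewrites the symbol and moves to a neighbor. To read or write a record, it marks the route to the leaf one edge at a time, returning to the scratch area for each address bit. It then copies the record one bit at a time and erases the marks. This takes $\poly(\ell)$ steps, all on the route and on the two attached paths. When the computation is finished, the head halts at the root and accepts or rejects.

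A node $(\alpha,o)$ with nonempty $\alpha$ is visited only during the at most $2\cdot2^{S-|\alpha|}$ operations on records whose address begins with $\alpha$. The total number of steps is at most $2^S\poly(\ell)$. So there is a number $s=d\ell+O(\log\ell)$ such that every node $a=(\alpha,o)$ is visited fewer than $2^{s_a}$ times, where
\[
s_a=s-|\alpha| .
\]

\paragraph{Step 3: claims.}
Number the visits to each node from zero. The {\em label\/} of a visit consists of the symbol written, the direction of exit and the state at exit. For the final visit it is the verdict instead. The {\em block\/} $(j,\beta)$ is the set of visit numbers in $[\beta2^j,(\beta+1)2^j)$, where $\beta$ has $s_a-j$ bits. Let $a'$ be a neighbor of $a$, specified by its direction. The alternating machine checks three kinds of claims.
\begin{itemize}
\item $\mathsf{Visit}(a,i,\lambda)$: visit $i$ to $a$ takes place and has label $\lambda$.
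\item $\mathsf{Count}(a,a',j,\beta,m,b)$: all visits to $a$ in block $(j,\beta)$ take place, and bit $m$ of the number of those that exit to $a'$ equals $b$. Here $0\le m\le s$.
\item $\mathsf{Exit}(a,a',j,\beta,\rho,q)$, where $0\le\rho<2^j$: at least $\rho+1$ visits to $a$ in block $(j,\beta)$ exit to $a'$, and the one numbered $\rho$ among them, counting from zero, exits in state $q$.
\end{itemize}
The main tape holds $\alpha$, followed by $i$, by $\beta$, or by the pair $(\beta,\rho)$. In each case this takes at most $s$ bits. All the other arguments take $O(\log\ell)$ bits. The machine starts by letting the Prover write a number $i$ and claim that visit $i$ to the root accepts.

While checking a claim, the machine may {\em ask\/} for a label or for a bit of a count. The Prover announces the answer. The Refuter either accepts it, and the check continues, or challenges it. On a challenge, the machine abandons the current claim, rewrites its tapes in place to hold the announced claim, and checks that one. A failed check rejects, and a completed check accepts.

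\paragraph{Step 4: checking the claims.}
To check $\mathsf{Count}$ with $j=0$, ask for the label of visit $\beta$. For $j>0$, ask for bits $0,\dots,m$ of the counts of the halves $(j-1,2\beta)$ and $(j-1,2\beta+1)$. Add them, keeping only the carry, and compare bit $m$ of the sum with $b$.

To check $\mathsf{Exit}$ with $j=0$, ask for the label of visit $\beta$. For $j>0$, the Prover names the half that contains the exit in question. If it is the second half, ask for the bits of the count of the first half, and subtract that count from $\rho$ in place. If it is the first half, ask for nothing. In either case check that now $0\le\rho<2^{j-1}$, and continue with the $\mathsf{Exit}$ claim for the named half. The field $\beta$ gains one bit and the field $\rho$ loses one.

To check $\mathsf{Visit}(a,i,\lambda)$ with $i>0$, ask for the label of visit $i-1$, and reject if it is a verdict. The label gives the symbol now stored at $a$ and the neighbor $a'$ to which the head left. Since the head moves on a tree, it can return only from $a'$. Let $c$ be the number of visits to $a$ before visit $i$ that exit to $a'$. Crossings of an edge alternate in direction, and the first one leads away from the root. Put $\rho=c$ if $a'$ is nearer to the root than $a$, and $\rho=c-1$ otherwise. Then visit $i$ takes place exactly when $a'$ has an exit to $a$ with number $\rho$, and it begins in the state of that exit.

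The machine replaces $i$ by $c$ in place. At stage $j$, the high $s_a-j$ bits of the field hold $\lfloor i/2^j\rfloor$. The low $j$ bits hold the number $c_j$ of exits to $a'$ among the visits in $[2^j\lfloor i/2^j\rfloor,i)$, which is less than $2^j$. If bit $j$ of $i$ is zero, then $c_{j+1}=c_j$. Otherwise $c_{j+1}$ is $c_j$ plus the count of the block $(j,2\lfloor i/2^{j+1}\rfloor)$. The machine asks for this count bit by bit and adds it in place. The name of the block can be read from the remaining high bits, so a challenge can be handled at any point. At the end the field holds $c_{s_a}=c$.

The Prover now names a state $q$. The machine checks that $\lambda$ is the transition of the head from $q$ and the stored symbol, and that $0\le\rho<2^{s_{a'}}$. It continues with $\mathsf{Exit}(a',a,s_{a'},0,\rho,q)$.

For $i=0$, the stored symbol is the initial one, which the machine can determine from its input tape. If $a$ is the root, the state is the initial state and the check ends. Otherwise the machine proceeds as in the previous paragraph, with $\rho=0$ and with $a'$ the neighbor nearer to the root.

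\paragraph{Step 5: correctness.}
In each procedure, if all the announced and subsequent claims are true and all the checks succeed, then the current claim is true. By induction on a finite accepting tree, the machine accepts only true claims.

Conversely, give each true claim a time. For $\mathsf{Visit}$ it is the time of that visit. For $\mathsf{Count}$ it is the time of the last visit of the block. For $\mathsf{Exit}$ it is the time of the visit that makes the exit. Give $\mathsf{Visit}$ claims the level $-1$ and the other claims the level $j$, and order the claims by time and then by level.

When the Prover tells the truth, each claim leads only to true claims that are smaller in this order. A $\mathsf{Visit}$ claim leads to strictly earlier times. The other claims lead to lower levels and to no later times. In particular, $\mathsf{Exit}$ asks for the count of a first half only when the exit lies in the second half, so that the first half is already complete. Every play from a true claim therefore ends in acceptance after finitely many steps.

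The machine thus accepts exactly $\lang_d$. On every branch it uses $s=d\ell+O(\log\ell)$ cells of the binary main tape and $O(\log\ell)$ further cells. \qed

\end{document}
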